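# How many groups does hierarchically penalized Cox regression need for the oracle property?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hierarchically penalized Cox regression writes each coefficient as an individual factor times a sum of group factors. We ask how many group factors $K$ are needed for the oracle property when no adaptive weights are used. The setting has $p\to\infty$ bounded, nondegenerate covariates, $\log p=o(n)$, and at most a fixed number $s$ of effects of constant size, whose positions are arbitrary. For a global maximizer of the original criterion, no grouping with $K<p$ suffices. For a local maximizer with the best overlapping groups, the threshold is $(\log p)^{(s+3)/2}$. For polynomial factorizations of degree $d$, with any sign-invariant convex penalty on the individual factors and any rule for choosing the group factors, it is $(\log p)^{1+1/d}$. A modified criterion reaches this last threshold at its global maximizers if $(\log p)^{2+1/d}(\log n)^2=o(n)$. Both thresholds are determined to within a factor $\log\log p$.

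*Some key words*: Approximate rank; Cox model; Hierarchical lasso; Lower bound; Oracle property; Overlapping groups.

## 1. INTRODUCTION

A penalty that excludes all of $p$ noise variables from the model of Cox (1972) must overcome scores of order $(n^{-1}\log p)^{1/2}$. The oracle property of Fan & Li (2001, 2002) requires the important coefficients to be shrunk by much less than $n^{-1/2}$. The amount of shrinkage must therefore differ between variables, in a way that is learned from the data.

Wang et al. (2009) learn it through $K$ multiplicative factors, one for each group of predictors. They showed that their method removes unimportant groups, but noted that it may retain unimportant variables inside important groups. To obtain the oracle property they added $p$ weights computed from a pilot estimator. They also proposed a version for overlapping groups, without asymptotic theory. Overlap lets few factors produce many patterns of shrinkage, which raises the question whether it can replace the adaptive weights, and with how many groups.

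Zhou & Zhu (2010) studied the same factorization for disjoint groups in diverging dimension, and again used adaptive weights. The closely related group bridge was analysed by Huang et al. (2009) and, for survival data, by Huang et al. (2014). Huang et al. (2012) explained its failure within groups and listed concave selection with overlap as an open area. Theory for overlapping groups has mostly concerned convex penalties (Jacob et al., 2009; Percival, 2012). Hoff (2017) and Kolb et al. (2023) identified the penalties induced by many other factorizations. Lower bounds are available for the lasso (Zou, 2006), for convex penalties (Bellec, 2018; Celentano & Montanari, 2022), and for separable penalties under specially correlated designs (Zhang et al., 2017). We know of none that is expressed through the number of learned factors.

In this article we obtain such bounds, with nearly matching constructions, for a fixed number $s$ of effects of constant size and under the conditions of § 2. The overlap criterion of Wang et al. (2009), unchanged, has a local maximizer with the oracle property once there are slightly more than $(\log p)^{(s+3)/2}$ suitably designed groups. The exponent cannot be lowered, and global maximizers need at least $p$ groups. We then allow the penalties and the factorization to change. With one level of group factors the best exponent is $2$, whatever the value of $s$, and with $d$ levels it is $1+1/d$. Attaining the latter uses the additional condition $(\log p)^{2+1/d}(\log n)^2=o(n)$.

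The lower bounds hold for independent covariates, and they allow the group factors to be chosen with knowledge of both the data and the true model. A coupling argument converts accurate selection into a low-rank approximation of an identity matrix, to which a method of Alon (2009) applies. All proofs are in the Appendix.

## 2. THE MODEL AND THE ORACLE PROPERTY

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $X\in\mathbb R^p$. Given $X$, the times $T$ and $C$ are independent and $T$ has hazard $h_0(t)\exp(\beta^{0\prime}X)$. With $D=\{i:\delta_i=1\}$ and $R_i=\{l:Y_l\ge Y_i\}$, write
$$
\ell_n(\beta)=\sum_{i\in D}\Big\{\beta'X_i-\log\sum_{l\in R_i}\exp(\beta'X_l)\Big\},\qquad U(\beta)=\frac1n\nabla\ell_n(\beta),\qquad \nu=\Big(\frac{\log p}{n}\Big)^{1/2}.
$$
Let $\|\cdot\|$ be the Euclidean norm and $\psi(x)=\min(x^2,1)$. The following conditions are assumed throughout, with $\kappa>0$, $\tau$ and $h_0$ fixed.

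(C1) $\|X\|_\infty\le1$, and $E[\psi\{u'(X_1-X_2)\}]\ge\kappa$ for all unit vectors $u$, where $X_1$ and $X_2$ belong to two independent subjects.

(C2) $C\le\tau$, $\mathrm{pr}(C=\tau\mid X)\ge\kappa$ and $0<\int_0^\tau h_0(t)\,dt<\infty$.

(C3) $p\to\infty$ and $\log p=o(n)$.

No irrepresentable condition is imposed. Fix an integer $s\ge1$ and a constant $B\ge1$. Let $\mathcal B_s$ be the set of vectors $\beta^0$ whose support $S$ has $1\le|S|\le s$ and for which $1/B\le|\beta^0_j|\le B$ on $S$.

The oracle estimator $\tilde\beta$ maximizes $\ell_n$ over vectors that vanish outside $S$. We call a vector $\beta$ *$b$-oracle* if $\tilde\beta$ exists and is unique, $\beta$ has support exactly $S$, and $\|\beta-\tilde\beta\|\le b$. An estimator has the *oracle property* if, for some $b=o(n^{-1/2})$, it is $b$-oracle with probability tending to 1 uniformly over $\mathcal B_s$. It then selects the true model and shares any limiting distribution of the oracle estimator.

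For lower bounds we use only the *reference model* $\mathrm{pr}_S$. In it the covariates are independent random signs, $C=\tau$, and $\beta^0$ is the indicator vector of $S$. The Paley–Zygmund inequality gives (C1) with $\kappa=1/12$. For each $n$ the function $\ell_n$ then has finitely many possible forms, so all events defined through it are measurable.

## 3. HIERARCHICAL PENALIZATION WITH OVERLAPPING GROUPS

Take $K$ nonrandom groups of variables, which may change with $n$. Let $G_j\ne\emptyset$ index the groups that contain variable $j$, and put $G_S=\bigcap_{j\in S}G_j$. Wang et al. (2009, § 6) set
$$
\beta_j=\theta_j\Gamma_j(\gamma),\qquad \Gamma_j(\gamma)=\sum_{k\in G_j}\gamma_k,\qquad\gamma_k\ge0, \tag{1}
$$
and maximize
$$
\frac1n\ell_n(\beta)-\sum_{k=1}^K\gamma_k-\lambda\sum_{j=1}^p|\theta_j| \tag{2}
$$
over $(\gamma,\theta)$, where $\lambda>0$. Disjoint groups give their basic method. Local maximality always refers to $(\gamma,\theta)$, and a maximizer is called $b$-oracle if its coefficient vector $\hat\beta$ is.

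**LEMMA 1.** *Let $(\hat\gamma,\hat\theta)$ be a local maximizer of (2), and suppose that the support $S$ of $\hat\beta$ is nonempty and contained in some group. Then $\hat\theta_j=0$ for $j\notin S$, the probability vector $w=\hat\gamma/\sum_k\hat\gamma_k$ is concentrated on $G_S$, and*
$$
w(G_j)\,|U_j(\hat\beta)|\le|U_m(\hat\beta)|\qquad(j\notin S,\ m\in S). \tag{3}
$$

The right side of (3) measures the shrinkage of an important coefficient. It can be small only if every noise variable with a large score receives little of the mass $w$. Accordingly, we call a grouping *$(s,q)$-separated* if
$$
G_S\ne\emptyset,\qquad |G_{S\cup\{j\}}|\le q\,|G_S|\qquad(1\le|S|\le s,\ j\notin S).
$$
This is a quantitative form of the cover-free property (Stinson et al., 2000), and the usual random construction supplies examples.

**LEMMA 2.** *An $(s,q)$-separated grouping with $K$ groups exists if $p\ge3$ and $4\{8(s+2)K^{-1}\log p\}^{1/(s+1)}\le q\le1$.*

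## 4. ASYMPTOTIC THEORY

### 4·1. *Two tools for lower bounds*

Inequality (3) constrains only the variables whose scores happen to be large. They form a small random set, and $\hat\gamma$ may adapt to it. The next lemma finds one such set that is common to many different true models.

**LEMMA 3.** *There is a constant $c_1>0$ such that the following holds for each fixed $\pi\in(0,1]$ and all large $n$. Let $V$ be a set of at least $p^{1/2}$ variables. For every $s$-subset $S$ of $V$, let $E_S$ be an event with $\mathrm{pr}_S(E_S)\ge\pi$. Then there are a set $J\subseteq V$ with $|J|\ge p^{1/4}$, and a family $\mathcal F$ comprising at least a fraction $\pi/4$ of the $s$-subsets of $J$, such that for each $S\in\mathcal F$ some sample in $E_S$ satisfies*
$$
|U_j(\tilde\beta)|\ge c_1\nu\qquad(j\in J\setminus S).
$$

The second tool is due to Alon (2009) in the linear case. His argument extends directly to polynomials.

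**LEMMA 4.** *Let $x_1,\ldots,x_N\in\mathbb R^K$, and let $P_1,\ldots,P_N$ be polynomials of degree at most $d\ge1$. Suppose that $P_j(x_j)=1$ and $|P_j(x_m)|\le\epsilon$ for $j\ne m$, where $N^{-1/2}\le\epsilon\le4^{-d}$. Then*
$$
K\ge\frac{\epsilon^{-2/d}\log N}{44\log(1/\epsilon)}.
$$

### 4·2. *Results for the hierarchical criterion*

Put $\omega=\max(K/\log p,\,3)$.

**THEOREM 1.** *For each $\pi\in(0,1]$ there is $c>0$ such that the following holds for all large $n$. For every grouping with $K\le p^{1/5}$ there is a set $S$ of size $s$ such that, with $\mathrm{pr}_S$-probability at least $1-\pi$, no local maximizer of (2), for any $\lambda>0$, is $b$-oracle with*
$$
b=c\,\nu\,(\omega\log\omega)^{-1/(s+1)}.
$$

All values of $\lambda$ are covered simultaneously, so no tuning rule avoids the bound.

**THEOREM 2.** *Let the grouping be $(s,q)$-separated with $0<q\to0$, and let $\lambda=(Aq\nu)^2$ for a sufficiently large constant $A$. With probability tending to 1 uniformly over $\mathcal B_s$, criterion (2) has a $b$-oracle local maximizer with $b=O(q\nu)$.*

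When $\omega\to\infty$, Lemma 2 and Theorem 2 give $b=O(\nu\omega^{-1/(s+1)})$. Thus the power of $\omega$ in Theorem 1 is exact. Comparing these distances with $n^{-1/2}$ gives the threshold.

**COROLLARY 1.** *(a) If $K/(\log p)^{(s+3)/2}\to\infty$, then for some grouping and some $\lambda$, criterion (2) has a local maximizer with the oracle property.*

*(b) If $K=o\{(\log p)^{(s+3)/2}/\log\log p\}$, then no choice of grouping, tuning rule and local maximizer is both selection consistent and root-$n$ consistent uniformly over the reference models with $|S|=s$.*

Like the theorems of Wang et al. (2009), part (a) asserts the existence of a good local maximizer, which need not be strict. For global maximizers the situation is quite different.

**PROPOSITION 1.** *There is $c>0$ with the following property. Let $m$ belong to a largest group, and consider $\mathrm{pr}_{\{m\}}$. If $K<p$, then for large $n$, with probability at least $c$, no global maximizer of (2) for any $\lambda>0$ is $cn^{-1/2}$-oracle. If $K\le p^{1/2}$, then with probability tending to 1 none is $c\nu$-oracle.*

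## 5. IMPROVEMENT BY GENERAL FACTORIZATIONS

### 5·1. *A lower bound for every choice of the group factors*

One could weight the groups, change either penalty, or add levels to the hierarchy. To treat these changes together, let
$$
\beta_j(\gamma,\theta)=\theta_j'\Phi_j(\gamma),\qquad\gamma\in\mathbb R^K, \tag{4}
$$
where $\theta_j$ is a vector of any finite length and the components of $\Phi_j$ are polynomials of degree at most $d$. Let $g(\theta)$ be convex with values in $[0,\infty]$ and $g(0)=0$. Assume that $g$ is sign-invariant, meaning unchanged when any block $\theta_j$ is replaced by $-\theta_j$. The functions $\Phi_j$ and $g$ are nonrandom but may depend on $n$.

Call $\beta(\gamma,\hat\theta)$ a *conditional fit* if $\hat\theta$ maximizes
$$
\frac1n\ell_n\{\beta(\gamma,\theta)\}-g(\theta) \tag{5}
$$
for the given $\gamma$. Since (5) is concave in $\theta$, any local maximizer in $(\gamma,\theta)$ yields a conditional fit, whatever penalty or constraint is placed on $\gamma$.

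**THEOREM 3.** *For each $d\ge1$ and $\pi\in(0,1]$ there is $c>0$ such that the following holds for all large $n$. For every factorization (4) with $K^d\le p^{1/5}$ and every $g$ as above, there is a variable $m$ such that, with $\mathrm{pr}_{\{m\}}$-probability at least $1-\pi$, no conditional fit, for any $\gamma\in\mathbb R^K$, is $b$-oracle with*
$$
b=c\,\nu\,(\omega\log\omega)^{-d/2}.
$$

The theorem covers signed group memberships, duplicated variables, nonseparable $g$, and group factors taken from a pilot fit. If $g$ is a norm and the $\Phi_j$ are homogeneous of degree $d$, a data-driven multiplier of $g$ can be absorbed into $\gamma$, so it is covered too. Individual adaptive weights escape the bound because they amount to $K=p$ learned factors. Refitting after selection is also outside its scope.

### 5·2. *A criterion that attains the bound*

Use $d$ levels of nonnegative factors $\gamma^{(1)},\ldots,\gamma^{(d)}$ on a common grouping, so that $K$ is $d$ times the number of groups. With $\Gamma_j$ as in (1), put $\beta_j=\theta_j\prod_{l=1}^d\Gamma_j(\gamma^{(l)})$ and maximize
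$$
\frac1n\ell_n(\beta)-\mu\sum_{j=1}^p\Big[|\theta_j|+\sum_{l=1}^d\{\Gamma_j(\gamma^{(l)})-\eta\}_+\Big]. \tag{6}
$$
The criterion is concave in each level separately. For $d=1$ and $\eta=0$ it is a rescaled version of (2), with each $\gamma_k$ weighted by the size of its group. Taking $\eta>0$ rewards spreading the mass of $\gamma$ over many groups.

**THEOREM 4.** *Let the grouping be $(1,q)$-separated, where $q\to0$ and $\nu\log n=o(q^{d+1})$. Take $\eta=4sBq$ and $\mu=A\nu\eta^d$ for a sufficiently large constant $A$. With probability tending to 1 uniformly over $\mathcal B_s$, criterion (6) attains its maximum and every global maximizer is $b$-oracle with $b=O(\nu q^d)$.*

Lemma 2 allows $q$ of order $\omega^{-1/2}$, which matches the power of $\omega$ in Theorem 3. The proof shows that (6) reproduces a separable concave penalty on sparse vectors. Oracle results for such penalties are well known (Bradic et al., 2011; Zhang & Zhang, 2012); the point here is that so few factors suffice.

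**COROLLARY 2.** *(a) If $K/(\log p)^{1+1/d}\to\infty$ and $(\log p)^{2+1/d}(\log n)^2=o(n)$, then the global maximizers of some criterion (6) with at most $K$ group factors have the oracle property.*

*(b) If $K=o\{(\log p)^{1+1/d}/\log\log p\}$, then no conditional fit from a factorization of degree at most $d$ is both selection consistent and root-$n$ consistent uniformly over the reference models with $|S|=1$.*

Criterion (2) therefore has the best exponent among bilinear factorizations when $s=1$, and it loses a further factor $(\log p)^{1/2}$ for each additional effect.

We have not closed the $\log\log p$ gap. It comes from the factor $\log(1/\epsilon)$ in Alon's bound, whose removal is to our knowledge an open problem. The constructions use designed groups, and their tuning depends on $s$, $B$ and the constants in (C1)–(C2). We make no claim about the cost of computing the maximizers.

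## APPENDIX

### *Proofs*

Constants may depend on $s$, $B$, $d$, $\kappa$ and $\int_0^\tau h_0$, and $n$ is taken large. Each entry of $\nabla^2\ell_n$ is, up to sign, a sum of at most $n$ covariances of variables in $[-1,1]$. Hence
$$
\|U(\beta)-U(\beta^*)\|_\infty\le\|\beta-\beta^*\|_1. \tag{A1}
$$
Let $\mathcal N$ be the set of vectors that vanish outside $S$ and satisfy $\|\beta-\beta^0\|\le1/(2B)$. On $\mathcal N$ we have $1/(2B)\le|\beta_j|\le2B$ for $j\in S$. Define the nonnegative convex function
$$
\Delta_\beta(u)=U(\beta)'u-\{\ell_n(\beta+u)-\ell_n(\beta)\}/n.
$$
We begin with a restricted curvature bound of the type used by Negahban et al. (2012).

**LEMMA A1.** *There are $c_0,A_0>0$ such that, with probability tending to 1 uniformly over $\mathcal B_s$, we have $\|U(\beta^0)\|_\infty\le4\nu$, the estimator $\tilde\beta$ exists and is unique, $\|\tilde\beta-\beta^0\|\le8s^{1/2}\nu/c_0$, and*
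$$
\Delta_\beta(u)\ge c_0\min(\|u\|,1)\,(\|u\|-A_0\nu\|u\|_1)\qquad(\beta\in\mathcal N,\ u\in\mathbb R^p), \tag{A2}
$$
$$
\|\beta-\tilde\beta\|\le c_0^{-1}s^{1/2}\max_{j\in S}|U_j(\beta)|\qquad(\beta\in\mathcal N). \tag{A3}
$$

*Proof.* For covariates in $[-1,1]$ and at most one event per subject, Lemma 3.3 of Huang et al. (2013) gives $\mathrm{pr}\{\|U(\beta^0)\|_\infty>2x\}\le2p\exp(-nx^2/2)$. Take $x=2\nu$.

By (C2) and $|\beta^{0\prime}X|\le sB$, both $\mathrm{pr}(\delta=1\mid X)$ and $\mathrm{pr}(Y=\tau,\delta=0\mid X)$ are bounded below by a positive constant. So is $|D|/n$, with probability tending to 1.

For $i\in D$, let $E_i$ denote averaging over $R_i$ with weights proportional to $\exp(\beta'X_l)$. For $\beta\in\mathcal N$ each weight is at least $e^{-4sB}/n$. With $Z_i=u'X-E_i(u'X)$,
$$
\Delta_\beta(u)=\frac1n\sum_{i\in D}\log E_i(e^{Z_i})\ge\frac1{6n}\sum_{i\in D}E_i\{\psi(Z_i)\},
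$$
because $e^x-1-x\ge\psi(x)/3$, and $\log(1+x)\ge x/2$ on $[0,1]$. Subjects with $Y=\tau$ lie in every risk set, and $\psi(x)+\psi(y)\ge\psi(x-y)/2$. Therefore
$$
\Delta_\beta(u)\ge\frac{|D|e^{-4sB}}{12n^2}\sum_{l\le n/2}\psi(u'\xi_l),\qquad \xi_l=I(Y_{2l-1}=Y_{2l}=\tau)(X_{2l-1}-X_{2l}).
$$
The $\xi_l$ are independent and identically distributed with $\|\xi_l\|_\infty\le2$. By (C1), $E\{\psi(u'\xi_l)\}$ is bounded below by a positive constant over unit vectors $u$.

The function $\psi$ is 2-Lipschitz and vanishes at zero. By symmetrization, contraction and the sub-Gaussian maximal inequality (Boucheron et al., 2013), the expected supremum over $\|u\|_1\le1/(A_0\nu)$ of the absolute difference between the average of $\psi(u'\xi_l)$ and its mean is $O(1/A_0)$. Choose $A_0$ large and apply the bounded differences inequality, using $0\le\psi\le1$. With probability tending to 1, the average is then bounded below by a positive constant over all unit vectors in this set.

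Since $\psi(tx)\ge t^2\psi(x)$ for $0\le t\le1$, we obtain $\Delta_\beta(u)\ge c_0\|u\|^2$ whenever $A_0\nu\|u\|_1\le\|u\|\le1$. Convexity gives $\Delta_\beta(u)\ge c_0\|u\|$ for longer vectors in the same directions. In all other directions the right side of (A2) is negative. This proves (A2).

For $u$ supported on $S$, (A2) yields $\Delta_\beta(u)\ge c_0\min(\|u\|,\|u\|^2)/2$. Thus $\ell_n(\beta^0+u)<\ell_n(\beta^0)$ if $\|u\|>8s^{1/2}\nu/c_0$, which gives the existence and location of $\tilde\beta$. For $\beta,\beta^*\in\mathcal N$, adding the bounds for $\Delta_\beta(\beta^*-\beta)$ and $\Delta_{\beta^*}(\beta-\beta^*)$ gives
$$
\{U(\beta)-U(\beta^*)\}'(\beta^*-\beta)\ge c_0\|\beta^*-\beta\|^2.
$$
Uniqueness and (A3) follow. □

*Proof of Lemma 1.* If $j\notin S$ and $\hat\theta_j\ne0$, then $\Gamma_j(\hat\gamma)=0$, and shrinking $\hat\theta_j$ increases (2). Hence $\hat\theta_j=0$.

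Suppose that $\hat\gamma_k>0$ for some $k\notin G_S$. Move a small amount of mass from $k$ to a group in $G_S$. No $\Gamma_m$ with $m\in S$ decreases, and at least one increases. Rescaling the $\theta_m$ to preserve $\hat\beta$ then strictly increases (2), a contradiction.

Thus $\Gamma_m(\hat\gamma)=t=\sum_k\hat\gamma_k$ for all $m\in S$. The optimality conditions in $\theta$ are $t|U_m(\hat\beta)|=\lambda$ and $t\,w(G_j)|U_j(\hat\beta)|\le\lambda$. These give (3). □

*Proof of Lemma 2.* Put each variable in each group independently with probability $q/4$. For $1\le|S|\le s+1$, the count $|G_S|$ is binomial with mean $K(q/4)^{|S|}\ge8(s+2)\log p$. By Chernoff's inequality it lies between half and twice its mean, except with probability at most $2p^{-s-2}$. There are at most $p^{s+1}$ such sets, so some grouping satisfies all these bounds. That grouping is $(s,q)$-separated. □

*Proof of Lemma 3.* Generate $s$ columns of random signs, and generate outcomes from the Cox model with coefficient 1 on each. Call these columns and outcomes the *base*. Independently generate columns of random signs $W_1,\ldots,W_p$. For an $s$-set $S$, form a sample by placing the base columns in the positions $S$ and $W_j$ in each position $j\notin S$. This sample has law $\mathrm{pr}_S$, and it does not involve the $W_j$ with $j\in S$.

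The oracle linear predictors depend only on the base. So do the residuals
$$
e_i=\delta_i-\sum_{l\in D:\,Y_l\le Y_i}\frac{\exp(\tilde\beta'X_i)}{\sum_{r\in R_l}\exp(\tilde\beta'X_r)}.
$$
In the sample for any $S$ not containing $j$, we have $U_j(\tilde\beta)=z_j$, where $z_j=n^{-1}\sum_ie_iW_{ij}$.

Call the base *good* if $\tilde\beta$ is unique and lies in $\mathcal N$, and if the failures and the subjects censored at $\tau$ each make up at least a small fixed fraction of the sample. By Lemma A1 and its proof, this has probability tending to 1. For a good base, $|e_i|$ is bounded above for all subjects and bounded away from zero for those censored at $\tau$. Hence $\sigma^2=\sum_ie_i^2$ is of exact order $n$.

Condition on a good base and put $\zeta=nz_j/\sigma$. For $|x|\le1$ we have $\cosh x\ge e^{x^2/3}$, and always $\cosh x\le e^{x^2/2}$. So if $0<t\le\sigma/\max_i|e_i|$, then $E(e^{t\zeta})\ge e^{t^2/3}$ and $E(e^{2t\zeta})\le e^{2t^2}$. By the Paley–Zygmund inequality, $e^{t\zeta}\ge e^{t^2/3}/2$ with probability at least $e^{-4t^2/3}/4$. For $t\ge3$ this event implies $\zeta\ge t/4$. Thus, for some $c_2>0$,
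$$
\mathrm{pr}(z_j\ge c_2tn^{-1/2}\mid\text{base})\ge\tfrac14e^{-4t^2/3}\qquad(3\le t\le c_2n^{1/2}). \tag{A4}
$$
Take $t^2=(\log p)/8$ and $c_1=c_2/8^{1/2}$. Given a good base, the set $J=\{j\in V:z_j\ge c_1\nu\}$ includes the elements of $V$ independently, with a common probability $\alpha\ge p^{-1/6}/4$.

Fix a good base for which the average over $s$-sets $S\subseteq V$ of $\mathrm{pr}(E_S\mid\text{base})$ is at least $\pi/2$. Let $\mathcal F$ consist of the $s$-sets $S\subseteq J$ whose sample lies in $E_S$, and let $N=|J|$. The event $S\subseteq J$ depends only on the $W_j$ with $j\in S$, so it is conditionally independent of the sample for $S$. Since $E\binom Ns=\alpha^s\binom{|V|}s$,
$$
E\Big\{|\mathcal F|-\frac\pi4\binom Ns\Big\}\ge\frac\pi4\,\alpha^s\binom{|V|}s\ge\frac\pi4\Big(\frac{p^{1/3}}{4s}\Big)^s\ge p^{s/4}.
$$
Some realization therefore has $|\mathcal F|\ge(\pi/4)\binom Ns+p^{s/4}$. As $|\mathcal F|\le N^s$, it also has $N\ge p^{1/4}$. □

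*Proof of Lemma 4.* Let $r=\lfloor\log N/\{2\log(1/\epsilon)\}\rfloor\ge1$, so that $\epsilon^{2r}\ge1/N$. The matrix $M$ with entries $P_j(x_m)^r$ satisfies
$$
\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\operatorname{tr}(M'M)}\ge\frac{N^2}{N+N^2\epsilon^{2r}}\ge\frac{\epsilon^{-2r}}2.
$$
Its rank is at most the dimension of the space of polynomials of degree at most $dr$, which is $\binom{K+dr}{dr}\le[e\{1+K/(dr)\}]^{dr}$. Hence $1+K/(dr)\ge\epsilon^{-2/d}/(2e)$. Since $\epsilon^{-2/d}\ge16>4e$, we get $K\ge r\epsilon^{-2/d}/(4e)$. Finally, $r\ge\log N/\{4\log(1/\epsilon)\}$ and $16e<44$. □

*Proof of Theorem 1.* Put $a=2s^{1/2}c/c_1$ and $\epsilon=a(\omega\log\omega)^{-1/(s+1)}$, and take $c$ small enough that $a\le1/8$. Because $\omega\log\omega\le p^{1/5}$, we have $\epsilon\ge ap^{-1/10}$.

Let $V$ be a largest group, so that $|V|\ge p/K\ge p^{1/2}$. Let $E_S$ be the event that (2) has a $b$-oracle local maximizer for some $\lambda$. Suppose that $\mathrm{pr}_S(E_S)\ge\pi$ for all $s$-sets $S\subseteq V$. Take $J$ and $\mathcal F$ from Lemma 3, and write $N=|J|$.

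For each $S\in\mathcal F$, choose such a maximizer in the sample provided by that lemma. By (A1), $|U_m(\hat\beta)|\le s^{1/2}b$ for $m\in S$, while $|U_j(\hat\beta)|\ge c_1\nu/2$ for $j\in J\setminus S$. Lemma 1 gives a probability vector $w_S$ on $G_S$ with
$$
w_S(G_j)\le\epsilon\qquad(j\in J\setminus S). \tag{A5}
$$

We first discard the large groups. Let $N_k$ be the number of variables of $J$ in group $k$, and put $\mathcal T=\{k:N_k\le4\epsilon N\}$. By (A5),
$$
\sum_kw_S(k)N_k=\sum_{j\in J}w_S(G_j)\le s+\epsilon N\le2\epsilon N.
$$
Markov's inequality gives $w_S(\mathcal T)\ge1/2$.

Next we fix $s-1$ of the important variables. Let $I$ be a uniformly random $(s-1)$-subset of $J$, with the convention $G_\emptyset=\{1,\ldots,K\}$. Then $E|G_I\cap\mathcal T|\le K(4\epsilon)^{s-1}$. The set $J_I=\{j\in J\setminus I:I\cup\{j\}\in\mathcal F\}$ has expected size at least $\pi(N-s+1)/4$. Its size is therefore at least $\pi(N-s+1)/8$ with probability at least $\pi/8$. Consequently some $I$ satisfies
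$$
|J_I|\ge\pi N/16,\qquad|G_I\cap\mathcal T|\le8K(4\epsilon)^{s-1}/\pi.
$$

For $j\in J_I$, let $x_j$ be the restriction of $w_{I\cup\{j\}}$ to $G_I\cap\mathcal T$, normalized to have total mass 1. Let $P_j(x)$ be the mass that $x$ gives to $G_j$. Then $P_j(x_j)=1$, and $0\le P_j(x_m)\le2\epsilon$ for $m\ne j$. Also $|J_I|^{-1/2}\le2\epsilon\le1/4$ and $\log|J_I|\ge(\log p)/5$. Lemma 4 with $d=1$ yields
$$
\frac{8K(4\epsilon)^{s-1}}{\pi}\ge\frac{\log p}{880\,\epsilon^2\log(1/\epsilon)}.
$$
It follows that
$$
\frac{\pi4^{-s}}{1760}\le\omega\,\epsilon^{s+1}\log(1/\epsilon)\le a^{s+1}\{1+\log(1/a)\}.
$$
This is false when $c$, and hence $a$, is small enough. □

*Proof of Theorem 2.* Work on the event of Lemma A1. Let $\hat\beta$ maximize
$$
F(\beta)=\ell_n(\beta)/n-2(\lambda\|\beta\|_1)^{1/2}
$$
over $\mathcal N$, and put $u=\hat\beta-\beta^0$. On $\mathcal N$, the derivatives of the penalty in the coordinates of $S$ are at most $(2B\lambda)^{1/2}\le\nu$ in absolute value. Comparison with $\beta^0$ gives $c_0\|u\|^2/2\le5\nu\|u\|_1$, so $\|u\|_1\le10s\nu/c_0$. Thus $\hat\beta$ is in the relative interior of $\mathcal N$, and $|U_m(\hat\beta)|\le(2B\lambda)^{1/2}$ for $m\in S$. By (A3), $\hat\beta$ is $b$-oracle with $b=O(q\nu)$. By (A1), $\|U(\hat\beta)\|_\infty\le A_1\nu$, where $A_1=4+10s/c_0$.

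Let $\hat\gamma$ spread the mass $t=(\lambda\|\hat\beta\|_1)^{1/2}$ evenly over $G_S$, and put $\hat\theta=\hat\beta/t$. This pair represents $\hat\beta$, and the value of (2) there is $F(\hat\beta)$. If $A>A_1(2sB)^{1/2}$, separation gives
$$
\Gamma_j(\hat\gamma)|U_j(\hat\beta)|\le q(2sB\lambda)^{1/2}A_1\nu<\lambda\qquad(j\notin S).
$$

Take $(\gamma,\theta)$ near $(\hat\gamma,\hat\theta)$, with coefficient vector $\beta$, and let $\beta_S$ be $\beta$ with its entries outside $S$ set to zero. By continuity, $\beta_S\in\mathcal N$ and $\Gamma_j(\gamma)|U_j(\beta_S)|<\lambda$ for $j\notin S$. Concavity of $\ell_n$ then gives
$$
\ell_n(\beta)/n\le\ell_n(\beta_S)/n+\lambda\sum_{j\notin S}|\theta_j|.
$$
Since $\Gamma_m(\gamma)\le\sum_k\gamma_k$, we also have $\sum_k\gamma_k+\lambda\sum_{m\in S}|\theta_m|\ge2(\lambda\|\beta_S\|_1)^{1/2}$. Hence (2) is at most $F(\beta_S)\le F(\hat\beta)$, and $(\hat\gamma,\hat\theta)$ is a local maximizer. □

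*Proof of Corollary 1.* In (a), Lemma 2 allows $q=o\{(\log p)^{-1/2}\}$, so Theorem 2 gives $b=o(n^{-1/2})$. In (b), $\omega\log\omega=o\{(\log p)^{(s+1)/2}\}$, so the value $b$ in Theorem 1 with $\pi=1/2$ satisfies $n^{1/2}b\to\infty$. In the reference model $\tilde\beta$ is root-$n$ consistent (Andersen & Gill, 1982), and the law of $\|\tilde\beta-\beta^0\|$ depends on $S$ only through $|S|$. An estimator with both stated properties would thus be $b$-oracle with probability tending to 1 uniformly, contrary to Theorem 1. □

*Proof of Proposition 1.* Let $V$ be a largest group containing $m$, and suppose that a global maximizer is $b$-oracle. By Lemma 1, moving all the mass of $\hat\gamma$ to $V$ changes neither $\hat\beta$ nor the value of (2). Applying (3) to this new maximizer gives $|U_j(\hat\beta)|\le|U_m(\hat\beta)|$ for $j\in V\setminus\{m\}$. In the notation of the proof of Lemma 3, (A1) then implies $|z_j|\le2b$ for all these $j$.

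If $K<p$, there is at least one such $j$, and (A4) with $t=3$ proves the first claim. If $K\le p^{1/2}$, then $|V|\ge p^{1/2}$. Given a good base, the probability that all these $z_j$ are below $c_1\nu$ is at most $(1-p^{-1/6}/4)^{|V|-1}\to0$. This proves the second claim for $c<c_1/2$. □

*Proof of Theorem 3.* Put $a=16c/c_1$ and $\epsilon=a(\omega\log\omega)^{-d/2}$, with $c$ small enough that $a\le4^{-d}$. Since $K^d\le p^{1/5}$, we have $\epsilon\ge ap^{-1/10}$.

Suppose that, for every $m$, a $b$-oracle conditional fit exists with $\mathrm{pr}_{\{m\}}$-probability at least $\pi$. By Lemma A1, with probability at least $\pi/2$ there is one whose nonzero coefficient lies in $[1/2,2]$. Apply Lemma 3 with $s=1$ and $V=\{1,\ldots,p\}$, followed by (A1). We obtain a set $J^*$ of at least $\pi p^{1/4}/8$ variables with the following property. For each $m\in J^*$ there are a sample and a conditional fit $\beta^m=\beta(\gamma^m,\theta^m)$ with support $\{m\}$, whose score $U^m=U(\beta^m)$ in that sample satisfies
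$$
1/2\le\beta^m_m\le2,\qquad|U^m_m|\le b,\qquad|U^m_j|\ge c_1\nu/2\quad(j\in J^*\setminus\{m\}).
$$

The map $\theta\mapsto\beta(\gamma^m,\theta)$ is linear and $g$ is convex. Optimality of $\theta^m$ therefore implies, for every $\theta$,
$$
(U^m)'\beta(\gamma^m,\theta)\le(U^m)'\beta^m+g(\theta)-g(\theta^m)\le2b+g(\theta)-g(\theta^m). \tag{A6}
$$
Setting $\theta=0$ gives $g(\theta^m)\le2b$.

Let $\bar\theta^j$ agree with $\theta^j$ in block $j$ and vanish elsewhere. It is the average of $\theta^j$ and a vector obtained from $\theta^j$ by changing the signs of blocks. Hence $g(\pm\bar\theta^j)\le2b$. As $g$ is nonrandom, we may insert $\pm\bar\theta^j$ in (A6) for any other $m\in J^*$, which gives
$$
|U^m_j|\,|(\theta^j_j)'\Phi_j(\gamma^m)|\le4b.
$$

Define $P_j(\gamma)=(\theta^j_j)'\Phi_j(\gamma)/\beta^j_j$. These polynomials have degree at most $d$. They satisfy $P_j(\gamma^j)=1$, and $|P_j(\gamma^m)|\le16b/(c_1\nu)=\epsilon$ for $m\ne j$. Since $|J^*|^{-1/2}\le\epsilon$ and $\log|J^*|\ge(\log p)/5$, Lemma 4 gives
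$$
1/220\le\omega\,\epsilon^{2/d}\log(1/\epsilon)\le a^{2/d}\{d+\log(1/a)\}.
$$
This is false for small $c$. □

*Proof of Theorem 4.* We first compare (6) with a separable criterion. Minimize $|\theta|+\sum_l(x_l-\eta)_+$ over $\theta$ and $x_1,\ldots,x_d\ge0$ subject to $|\theta|\prod_lx_l=t$. Raising any $x_l<\eta$ to $\eta$ cannot increase the cost. By the inequality of arithmetic and geometric means, the $x_l$ may then be taken equal. The minimum is therefore
$$
\rho(t)=\min_{x\ge\eta}\{tx^{-d}+d(x-\eta)\}=
\begin{cases}t/\eta^d,&t\le\eta^{d+1},\\(d+1)t^{1/(d+1)}-d\eta,&t>\eta^{d+1}.\end{cases}
$$
The function $\rho$ is increasing, concave and continuously differentiable. Criterion (6) is at most
$$
Q(\beta)=\ell_n(\beta)/n-\mu\sum_j\rho(|\beta_j|),
$$
and $Q$ attains its maximum because $\ell_n\le0$ and $\rho(t)\to\infty$.

Work on the event of Lemma A1. Let $\hat\beta$ be any global maximizer of $Q$, and put $u=\hat\beta-\beta^0$. Split the complement of $S$ into $I=\{j\notin S:|\hat\beta_j|>\eta^{d+1}\}$ and the remaining set $L$. Since $Q(\hat\beta)\ge Q(0)\ge-\log n$, we have $\mu\eta|I|\le\log n$. The assumption on $q$ then gives $\nu^2(s+|I|)=o(1)$.

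For $j\in S$, concavity and monotonicity give
$$
\rho(|\beta_j^0|)-\rho(|\hat\beta_j|)\le|u_j|\,\rho(|\beta_j^0|)/|\beta_j^0|\le(d+1)B|u_j|.
$$
Because $\mu=o(\nu)$, the inequality $Q(\hat\beta)\ge Q(\beta^0)$ implies
$$
\Delta_{\beta^0}(u)+\mu\eta|I|+A\nu\|u_L\|_1\le5\nu\|u\|_1.
$$
Put $A_2=5+c_0A_0$ and take $A\ge A_2+1$. By (A2),
$$
c_0\min(\|u\|,\|u\|^2)+\mu\eta|I|+\nu\|u_L\|_1\le A_2\nu(s+|I|)^{1/2}\|u\|. \tag{A7}
$$
The coefficient of $\|u\|$ on the right tends to zero, so $\|u\|<1$. Completing the square gives $\mu\eta|I|\le A_2^2\nu^2(s+|I|)/(4c_0)$. Since $\nu^2=o(\mu\eta)$, the set $I$ is empty.

Now (A7) gives $\|u\|_1\le A_3\nu$, where $A_3=sA_2(1+A_2)/c_0$ does not depend on $A$. By (A1), $\|U(\hat\beta)\|_\infty\le(4+A_3)\nu$. A nonzero $\hat\beta_j$ with $j\in L$ would require $|U_j(\hat\beta)|=A\nu$, which is impossible if $A>4+A_3$. Hence $\hat\beta\in\mathcal N$. For $m\in S$ we have $|U_m(\hat\beta)|=\mu|\hat\beta_m|^{-d/(d+1)}\le2B\mu$. By (A3), $\hat\beta$ is $b$-oracle with $b=O(\nu q^d)$.

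It remains to show that (6) attains the value $Q(\hat\beta)$. For $m\in S$, let $G_m^*$ index the groups that contain $m$ and no other element of $S$. Separation gives $|G_m^*|\ge(1-sq)|G_m|\ge|G_m|/2$. At every level, spread the mass $x_m=|\hat\beta_m|^{1/(d+1)}$ evenly over $G_m^*$, for each $m\in S$. Then $\Gamma_m=x_m\in[\eta,2B]$ for $m\in S$, while
$$
\Gamma_j\le\sum_{m\in S}2qx_m\le4sBq=\eta\qquad(j\notin S).
$$
Take $\theta_m=\hat\beta_m/x_m^d$ on $S$ and $\theta_j=0$ elsewhere. Criterion (6) then equals $Q(\hat\beta)$. Thus (6) attains its maximum, and the coefficient vector of each of its global maximizers is a global maximizer of $Q$. □

*Proof of Corollary 2.* For (a), put $q_0=(\log p)^{-1/(2d)}$. The assumptions say that $(K^{-1}\log p)^{1/2}=o(q_0)$ and $\nu\log n=o(q_0^{d+1})$. Choose $q=o(q_0)$ so that both relations hold with $q$ in place of $q_0$. Lemma 2 supplies a $(1,q)$-separated grouping with $\lfloor K/d\rfloor$ groups, and Theorem 4 gives $b=o(n^{-1/2})$. In (b), $\omega\log\omega=o\{(\log p)^{1/d}\}$, so $n^{1/2}b\to\infty$ in Theorem 3. The conclusion follows as for Corollary 1(b). □
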